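\documentclass{amsart}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{innerprob}{Problem}
\newenvironment{prob}[1]{\renewcommand\theinnerprob{#1}\innerprob}{\endinnerprob}
\newcommand{\bqed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cof}{Cof}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Div}{div}
\allowdisplaybreaks

\begin{document}

\title[Contact in finite elasticity under small loads]{Contact and Self-Contact in Finite Elasticity: Uniqueness and Regularity of Energy Minimisers under Small Loads}
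\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finitely many three-dimensional hyperelastic bodies, which may touch each other or themselves, by minimising their energy among all orientation-preserving $H^1$ deformations that are injective almost everywhere. The bodies are smooth, and each is clamped along entire components of its boundary, away from the touching points. Each stored energy is smooth near the identity, has an isotropic linearisation, and dominates a multiple of the squared distance from the rotations. Compressible neo-Hookean materials are allowed.

We prove that, for every $\alpha<1/2$ and sufficiently small smooth loads, there is exactly one minimiser. It is of class $C^{1,\alpha}$ up to the boundary, and it solves the equilibrium equations and the conditions of frictionless contact with a H\"older continuous pressure.

The proof has two ingredients. For $C^1$-small displacements, a change of variables turns non-interpenetration into an \emph{affine} inequality along fibres, with no approximation. The contact pressure then extends to a function on the ambient space which is an \emph{exact Lagrange multiplier} for the injectivity constraint, so that the bodies decouple.

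Finally, we justify the linearised contact problem. When the loads press the bodies together at a single non-degenerate touching point, we show that the rescaled coincidence set of the minimiser converges to Hertz's ellipse.

\smallskip
\noindent\textbf{MSC~2020.} 74B20, 74M15, 74G40, 49J40, 35R35.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The theory of contact between deformable solids began with Hertz~\cite{Her82}, who found that two smooth convex bodies pressed together touch along a small ellipse. His calculation, like the later theory of variational inequalities~\cite{KO88}, linearises both the constitutive law and the requirement that matter should not interpenetrate.

An exact formulation is due to Ciarlet \& Ne\v{c}as~\cite{CN87}. They minimised a polyconvex energy among deformations in $W^{1,p}$, $p>3$, that are injective almost everywhere, and showed that a minimiser, \emph{if it is smooth}, solves the boundary value problem of frictionless self-contact. The smoothness of minimisers, the validity of their Euler--Lagrange equations and the justification of this model of self-contact are among the open problems collected by Ball~\cite{Bal02}. Contact forces were obtained by Schuricht and by Habeck \& Schuricht~\cite{Sch02,HS06} under growth restrictions on the stored energy, and by Palmer \& Healey~\cite{PH17} for second-gradient materials.

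In the absence of contact, small loads are well understood. The implicit function theorem produces a smooth equilibrium (Chapter~6 of~\cite{Cia88}), whose minimality and uniqueness were studied by Zhang~\cite{Zha91} and by Spector \& Spector~\cite{SS19}. Contact obstructs both steps: the solution does not depend differentiably on the data, and the injectivity constraint is non-local and non-convex. For a \emph{linearly} elastic body on a rigid support, regularity was proved by Schumann~\cite{Sch89}, Andersson~\cite{And16} and R\"uland \& Shi~\cite{RS22}. Linearised contact conditions were derived by $\Gamma$-convergence for a rigid obstacle in~\cite{MPT24} and for planar fracture in~\cite{ADF23}; see also the discussion in~\cite{KV23}. Convergence of that kind gives neither uniqueness nor regularity for the non-linear problem, and it does not control the coincidence set.

Our starting point is the recent paper of Liu \& Piersanti~\cite{LP26}. In order to locate the coincidence set of two linearly elastic bodies, they compare the bodies along vertical fibres and decouple them by treating the separating interface as a control. Their constraint is made affine by discarding the tangential displacement from the exact confinement condition. This raises three questions. Is the fibrewise description only an approximation? Do the bodies still decouple when nothing is linearised? Does the linear theory locate the true coincidence set?

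\subsection*{Novelties and main results}
We work under the assumptions (G) and (W) of Section~\ref{Sec:2}: smooth bodies, clamped along entire boundary components away from the touching points, and quadratically coercive stored energies that are smooth near the identity with isotropic linearisation. The loads are smooth and proportional to a small parameter $\eps$. No convexity of the stored energy is assumed, and it may blow up as the determinant tends to zero.
\begin{itemize}
\item[$(1)$] The \textbf{first main result} (Theorem~\ref{th:main}) is that the exact contact problem, posed in $H^1$, has one and only one minimiser. Given $\alpha<1/2$, this minimiser is of class $C^{1,\alpha}$ for $\eps$ small, and it satisfies the equilibrium equations and the frictionless contact conditions. Moreover, there is a function $\phi\ge0$ on $\R^3$ such that it uniquely minimises the energy augmented by $\int\phi(z)\det\nabla z$, with \emph{no injectivity constraint at all}. Self-contact is included, and nothing is assumed about the shape of the set along which the bodies initially touch.
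\item[$(2)$] The \textbf{second main result} compares the minimiser with the linear theory. Its displacement differs from the solution of the linearised contact problem by $o(\eps)$ in $H^1$ (Theorem~\ref{th:lin}). If the loads press the bodies together at a single non-degenerate touching point, the rescaled coincidence set converges to Hertz's ellipse from inside and from outside, and the rescaled pressure converges uniformly (Theorem~\ref{th:hertz}).
\end{itemize}

The first new idea is to absorb the tangential displacement into a re-parametrisation of the reference configuration, in the spirit of the partial hodograph transform~\cite{KN77}. An affine fibrewise constraint, analogous to that of~\cite{LP26}, then becomes exact. The second is to spread the contact pressure along the fibres so as to obtain $\phi$. The functional $\int\phi(z)\det\nabla z$ is the classical potential of a pressure load~\cite{Cia88,MR23}; here it acts as the multiplier of the injectivity constraint. Since it is a volume integral, it is stable under Lipschitz truncation, which injectivity is not. This allows us to treat discontinuous competitors, and hence energies of quadratic growth, to which the existence theorem of~\cite{CN87} does not apply.

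\subsection*{Structure of the paper}
Section~\ref{Sec:2} contains the assumptions, the known results that we use and the construction of the fibres. In Section~\ref{Sec:3} we change variables and introduce an auxiliary convex problem, whose solution is shown to be regular in Section~\ref{Sec:4}. In Section~\ref{Sec:5} we construct the multiplier and prove that this solution yields the only global minimiser. Section~\ref{Sec:6} treats the linearisation and the coincidence set.

\section{Geometrical and Analytical Background}\label{Sec:2}
To allow for self-contact, we count twice the points where the reference configuration touches itself.
\begin{itemize}
\item[(G)] $M$ is a compact $C^\infty$ three-dimensional manifold with boundary, possibly disconnected, and $\iota:M\to\R^3$ is a $C^\infty$ immersion that is injective on the interior of $M$. The boundary of $M$ is the disjoint union of $\Gamma_0$ and $\Gamma_1$, each of which is a union of components of $\partial M$. Every component of $M$ meets $\Gamma_0$, and $\Gamma_0$ is disjoint from the \emph{touching set}
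\[
T:=\{\xi\in M;\ \iota(\xi)=\iota(\xi')\text{ for some }\xi'\ne\xi\}.
\]
\end{itemize}
For two disjoint smooth bodies, $M$ is the disjoint union of their closures and $\iota$ is the inclusion. A typical example is a pair of elastic coatings bonded to rigid cores. Derivatives and integrals on $M$ are computed in the Cartesian coordinates given by $\iota$. We write $B_r(\xi)$ for the intrinsic balls of $M$, $n$ for the outer unit normal, and
\[
\mathbb{V}:=\{v\in H^1(M;\R^3);\ v=0\text{ on }\Gamma_0\}.
\]
\begin{itemize}
\item[(W)] On each component of $M$ the stored energy is a Borel function $W:\R^{3\times3}\to[0,\infty]$, of class $C^\infty$ near the identity matrix $I$, such that
\[
W(F)\ge c_0\dist^2(F,SO(3)),\qquad W(I+P)=\tfrac12\C P:P+O(|P|^3),
\]
where $c_0>0$ and $\C P=\lambda(\operatorname{tr}P)I+\mu(P+P^T)$, with $\lambda\ge0$ and $\mu>0$.
\end{itemize}
The material may change from one component to another, which we do not display in the notation. An example is the neo-Hookean energy $\frac\mu2(|F|^2-3)-\mu\log\det F+\frac\lambda2(\log\det F)^2$, extended by $+\infty$ when $\det F\le0$. The inequality $\log s\le s-1$, applied to the singular values, gives $c_0=\mu/2$.

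We fix a body force $f$ and a boundary displacement $u_0$ in $C^\infty(M;\R^3)$. Only the values of $u_0$ on $\Gamma_0$ matter, so we take $u_0=0$ near $\Gamma_1$. Constants $c,C>0$ never depend on $\eps$.

The first tool is the rigidity estimate of Friesecke, James \& M\"uller~\cite{FJM02}, in the form given in~\cite{DNP02}. It passes to $M$ by covering $M$ with finitely many overlapping embedded Lipschitz domains.
\begin{theorem}\label{th:rigid}
For all $v\in\mathbb{V}$, one has $\|v\|_{H^1}^2\le C\int_M\dist^2(I+\nabla v,SO(3))\dd x$.\qed
\end{theorem}

The second is Lipschitz truncation (cf.\ the appendix of~\cite{FJM02}).
\begin{lemma}\label{lem:trunc}
For $v\in\mathbb{V}$ and $\ell>0$ there is a Lipschitz $\tilde v\in\mathbb{V}$ such that
\[
|\nabla\tilde v|\le C\ell,\qquad|\{v\ne\tilde v\}|\le C\ell^{-2}\int_{\{|\nabla v|>\ell\}}|\nabla v|^2\dd x,
\]
with $C$ independent of $v$ and $\ell$.
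\end{lemma}
\begin{proof}
Work on one component, and let $v^*$ be the maximal function of $|\nabla v|$. Outside a null set one has $|v(x)-v(x')|\le C\dist(x,x')(v^*(x)+v^*(x'))$ and $|v(x)|\le C\dist(x,\Gamma_0)v^*(x)$; see~\cite{Haj96,Haj99}. Thus $v$ is $C\ell$-Lipschitz on $\{v^*\le2\ell\}\cup\Gamma_0$, and we let $\tilde v$ be a Lipschitz extension. The weak type estimate gives $|\{v^*>2\ell\}|\le C\ell^{-1}\int_{\{|\nabla v|>\ell\}}|\nabla v|$, whence the claim.
\end{proof}

For $x_0$ in the closed upper half-space, let $B_r^+(x_0):=\{|x-x_0|<r,\ x_3>0\}$ and $B_r^+:=B_r^+(0)$. We write $x=(x',x_3)$. The third tool is the optimal regularity for the scalar thin obstacle problem~\cite{AC04,CSS08}; see also~\cite{FR22}.
\begin{theorem}\label{th:scalar}
Let $h\in H^1(B_1^+)$ be harmonic and satisfy, in the weak sense, $h\ge\psi$, $\partial_3h\le0$ and $(h-\psi)\partial_3h=0$ on $\{x_3=0\}$, where $\psi\in C^3$. Then, for $r<1$, one has $\|h\|_{C^{1,1/2}(B_r^+)}\le C_r(\|h\|_{H^1(B_1^+)}+\|\psi\|_{C^3})$.\qed
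\end{theorem}

We also need Boussinesq's formula (\S8 of~\cite{LL86}). Let $p\in H^{-1/2}(\R^2)$ have compact support. The potential
\[
\mathcal{S}p(x):=\frac1{2\pi}\int_{\R^2}\frac{p(y')}{|x-(y',0)|}\dd y'
\]
is harmonic in $\R^3_+$, and $-\partial_3\mathcal{S}p=p$ on $\{x_3=0\}$. There is exactly one field $h\in L^6(\R^3_+;\R^3)$ with $\nabla h\in L^2$ such that $\int\C\nabla h:\nabla\varphi=\langle p,\varphi_3\rangle$ for all test fields $\varphi$, and
\begin{equation}\label{eq:bous}
h_3=k\,\mathcal{S}p\quad\text{on }\{x_3=0\},\qquad k:=\frac{\lambda+2\mu}{2\mu(\lambda+\mu)}.
\end{equation}

If $(t,x)\mapsto z_t(x)$ belongs to $C^1([0,1]\times M;\R^3)$ and $\phi$ is continuous, Stokes' theorem and approximation give
\begin{equation}\label{eq:homot}
\Big[\int_M\phi(z_t)\det\nabla z_t\dd x\Big]_{t=0}^{t=1}=\int_0^1\!\!\int_{\partial M}\phi(z_t)\,\partial_tz_t\cdot(\Cof\nabla z_t)n\dd\Gamma\dd t.
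\end{equation}
For the same reason, if $\zeta:M\to M$ is smoothly homotopic to the identity through maps sending $\partial M$ into $\partial M$, then
\begin{equation}\label{eq:degree}
\int_Mh(\zeta)\det\nabla\zeta\dd x=\int_Mh\dd x\quad\text{for all }h\in C^0(M).
\end{equation}

It remains to construct the fibres. They are straight segments joining facing points of the boundary, and $g$ is their length.
\begin{lemma}\label{lem:fibres}
There exist an open neighbourhood $S$ of $T$ in $\Gamma_1$, an involution $\tau:S\to S$ and a function $g\ge0$, both smooth up to $\overline S$, a smooth unit field $e$ on $\Gamma_1$ with $e\cdot n>0$, and numbers $0<s_0<\rho_0$, such that $\Theta(\xi,s):=\iota(\xi)+se(\xi)$ has the following properties.
\begin{itemize}
\item[$(a)$] For $\xi\in S$, one has $\tau\xi\notin B_{2\rho_0}(\xi)$, $g(\tau\xi)=g(\xi)$ and $\Theta(\tau\xi,g(\xi)-s)=\Theta(\xi,s)$.
\item[$(b)$] On $T$, one has $g=0$ and $e=n$, and $D\tau$ is an isometry. Outside each neighbourhood of $T$, the function $g$ is bounded away from zero.
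\item[$(c)$] For $\xi\in\Gamma_1$, the map $\iota$ embeds $\overline B_{\rho_0}(\xi)$, and $\Theta$ embeds $(\overline B_{\rho_0}(\xi)\cap\Gamma_1)\times[-\rho_0,\rho_0]$. The point $\Theta(\xi,s)$ is interior to $\iota(B_{\rho_0}(\xi))$ if $-s_0\le s<0$, and exterior to it if $0<s\le s_0$.
\item[$(d)$] If $\xi\in S$, $\xi'\in\Gamma_1$, $|s|,|s'|\le s_0$ and $\Theta(\xi',s')=\Theta(\xi,s)$, then $(\xi',s')$ equals $(\xi,s)$ or $(\tau\xi,g(\xi)-s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\iota$ is injective on the interior, two distinct points with the same image lie on $\partial M$ and have opposite normals. Hence each point of $T$ has exactly one partner. By local injectivity the set of such pairs is compact, so the partner depends continuously on the point. Consider the equation
\[
\iota(\xi')-\iota(\xi)=g\,\frac{n(\xi)-n(\xi')}{|n(\xi)-n(\xi')|},\qquad\xi,\xi'\in\Gamma_1,\quad g\in\R.
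\]
At a pair of partners, with $g=0$, its derivative in $(\xi',g)$ is invertible. It therefore defines smooth functions $\xi'=\tau\xi$ and $g=g(\xi)$ near $T$. The equation is unchanged when $\xi$ and $\xi'$ are exchanged, so $\tau$ is an involution and $g\circ\tau=g$. Let $e$ be the unit vector on the right-hand side, extended from a smaller neighbourhood of $T$ to $\Gamma_1$ with $e\cdot n>0$. Then $e\circ\tau=-e$ near $T$.

Properties $(a)$ and $(c)$ hold if first $\rho_0$ and then $s_0$ are small. If $g(\xi)<0$ near $T$, then $\iota(\tau\xi)$ is also the image of an interior point, which is impossible. Thus $g\ge0$, with equality exactly on $T$. Consequently $\nabla g=0$ and $D(\iota\circ\tau)=D\iota$ on $T$. Taking for $S$ a small sublevel set of $g$, we get $(b)$. If $S$ and $s_0$ are small enough, compactness forces the point $\xi'$ in $(d)$ to lie in $B_{\rho_0}(\xi)\cup B_{\rho_0}(\tau\xi)$. Then $(d)$ follows from $(a)$ and $(c)$.
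\end{proof}

We denote by $j(\xi,s)>0$ the Jacobian of $\Theta$ with respect to $\mathrm{d}s\dd\Gamma$, and we set
\[
m:=\frac{n}{n\cdot e}\quad\text{on }\Gamma_1,\qquad\jump{v}:=m\cdot v+(m\cdot v)\circ\tau\quad\text{on }S.
\]

\section{An Exact Fibrewise Formulation of the Contact Problem}\label{Sec:3}
For $\eps>0$, define
\begin{gather*}
E_\eps(z):=\int_M\big(W(\nabla z)-\eps f\cdot(z-\iota)\big)\dd x,\\
\mathcal{D}_\eps:=\{z\in\iota+\eps u_0+\mathbb{V};\ \det\nabla z>0\text{ a.e.}\},\qquad
\mathcal{A}_\eps:=\{z\in\mathcal{D}_\eps;\ z\text{ is injective outside a null set}\}.
\end{gather*}
For maps of $\mathcal{D}_\eps$ that lie in $W^{1,p}$, $p>3$, membership of $\mathcal{A}_\eps$ is the condition of Ciarlet \& Ne\v{c}as. The area formula for Sobolev maps~\cite{Haj93} gives
\begin{equation}\label{eq:CN}
\int_M\phi(z)\det\nabla z\dd x\le\int_{\R^3}\phi\dd y\quad\text{for all }z\in\mathcal{A}_\eps\text{ and all continuous }\phi\ge0.
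\end{equation}

\begin{prob}{$\mathcal{P}_\eps(M)$}\label{P}
Find $y_\eps\in\mathcal{A}_\eps$ such that $E_\eps(y_\eps)\le E_\eps(z)$ for all $z\in\mathcal{A}_\eps$.\bqed
\end{prob}

Choose a smooth matrix field $\Pi$ on $M$ that vanishes near $\Gamma_0$ and satisfies $\Pi a=a-(m\cdot a)e$ on $\Gamma_1$, for all $a\in\R^3$. The vector field $x\mapsto-\Pi(x)a$ is tangent to $\partial M$. Let $X(\cdot,a):M\to M$ be its flow at time one, and put
\[
Y(\xi,a):=\iota(\xi)+a-\Pi(\xi)a.
\]
Then
\begin{equation}\label{eq:XY}
Y(\xi,a)-\iota(X(\xi,a))=a+O(|a|^2),\qquad Y(\xi,a)=\Theta(\xi,m(\xi)\cdot a)\quad\text{if }\xi\in\Gamma_1.
\end{equation}
The pair $(\xi,a)$ describes a material point $X$ placed at the position $Y$. Its displacement is $a$ to first order, but a boundary position $Y$ never leaves the fibre through $\xi$.

These are genuine coordinates. Indeed, $X(\xi,a)=x$ means $\xi=X(x,-a)$. By~\eqref{eq:XY} and the inverse function theorem, for $x\in M$ and small $w\in\R^3$ the system $X(\xi,a)=x$, $Y(\xi,a)=\iota(x)+w$ has a unique solution with $a$ small. It depends smoothly on $(x,w)$, and we write it as
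\begin{equation}\label{eq:inverse}
\xi=\hat\xi(x,w),\quad a=\hat a(x,w),\qquad\text{where}\quad\hat\xi(x,0)=x,\quad\hat a(x,w)=w+O(|w|^2).
\end{equation}
Moreover $\hat\xi(x,w)\in\Gamma_1$ if $x\in\Gamma_1$, while $(\hat\xi,\hat a)=(x,w)$ if $x\in\Gamma_0$.

For a field $U:M\to\R^3$, write $X_U(\xi):=X(\xi,U(\xi))$ and $Y_U(\xi):=Y(\xi,U(\xi))$. For small $Z=(a,P)\in\R^3\times\R^{3\times3}$, set $\mathcal{X}:=\partial_\xi X+(\partial_aX)P$, $\mathcal{Y}:=\partial_\xi Y+(\partial_aY)P$ and
\[
L(\xi,Z):=\big(W(\mathcal{Y}\mathcal{X}^{-1})-\eps f(X)\cdot(Y-\iota(X))\big)\det\mathcal{X}.
\]
Since $\mathcal{X}=I+O(|Z|)$ and $\mathcal{Y}-\mathcal{X}=P+O(|Z|^2)$, we have
\begin{equation}\label{eq:L}
L(\xi,Z)=\tfrac12\C P:P-\eps f(\xi)\cdot a+R(\xi,Z),\qquad R=R_0+\eps R_1,
\end{equation}
where $R_0=O(|Z|^3)$ and $R_1=O(|Z|^2)$ are smooth and independent of $\eps$.

\begin{lemma}\label{lem:exact}
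Let $\|U\|_{C^1}$ be small enough. Then $X_U$ is a diffeomorphism of $M$, and $y:=Y_U\circ X_U^{-1}$ satisfies $\det\nabla y>0$ and $E_\eps(y)=\int_ML(\xi,U,\nabla U)\dd\xi$. For $\xi\in\Gamma_1$ and $|s|\le s_0$,
\begin{equation}\label{eq:side}
\Theta(\xi,s)\in Y_U(B_{\rho_0}(\xi))\quad\Longleftrightarrow\quad s\le m(\xi)\cdot U(\xi).
\end{equation}
The map $y$ is injective on the interior of $M$ if and only if $\jump{U}\le g$ on $S$. In that case, the points with more than one preimage are the points $Y_U(\xi)$ with $\xi\in S$ and $\jump{U}(\xi)=g(\xi)$.
\end{lemma}
\begin{proof}
The map $X_U$ is $C^1$-close to the identity and preserves $\partial M$, so it is a diffeomorphism. The formula for the energy is the change of variables $x=X_U(\xi)$.

The map $Y_U$ is $C^1$-close to $\iota$, so it embeds $\overline B_{\rho_0}(\xi)$. By~\eqref{eq:XY} and Lemma~\ref{lem:fibres}$(c)$, the boundary of the image meets the segment $\Theta(\xi,[-s_0,s_0])$ only at $s=m\cdot U(\xi)$. The end $s=-s_0$ is inside the image and the end $s=s_0$ is outside. This proves~\eqref{eq:side}, and shows that strict inequality corresponds to interior preimages.

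Suppose that $Y_U(x)=Y_U(x')$ with $x\ne x'$. By compactness, $(x,x')$ is close to a pair of partners in $T$. The common image is therefore $\Theta(\xi,s)=\Theta(\tau\xi,g(\xi)-s)$, with $s$ small, $\xi\in S$ close to $x$ and $\tau\xi$ close to $x'$. By~\eqref{eq:side},
\[
g(\xi)-(m\cdot U)(\tau\xi)\le s\le(m\cdot U)(\xi).
\]
If $\jump{U}\le g$, both inequalities are equalities, so $x=\xi$, $x'=\tau\xi$ and $\jump{U}(\xi)=g(\xi)$. Conversely, $\jump{U}(\xi)=g(\xi)$ implies $Y_U(\xi)=Y_U(\tau\xi)$. If $\jump{U}(\xi)>g(\xi)$, a value of $s$ making both inequalities strict gives two interior points with the same image.
\end{proof}

The constraint is now affine, but $L$ is only defined for small $Z$, and the constraint stops abruptly at $\partial S$. We introduce two cut-offs, which will turn out to be inactive. Let $R_\theta:=\chi(Z/\theta)R$, where $\chi$ is smooth, equals one on the unit ball and vanishes outside the ball of radius two. For $\eps\le\theta$ with $\theta$ small,
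\begin{equation}\label{eq:R}
|D_ZR_\theta|\le C(|Z|+\eps)|Z|,\qquad|D_Z^2R_\theta|\le C\theta,\qquad|D_\xi D_ZR_\theta|\le C,
\end{equation}
with $C$ independent of $\theta$. Let $\eta\in C_c^\infty(S;[0,1])$ satisfy $\eta\circ\tau=\eta$ and $\eta=1$ near $T$.

\begin{prob}{$\mathcal{Q}_\eps(M)$}\label{Q}
Minimise
\[
\mathcal{J}(V):=\int_M\big(\tfrac12\C\nabla V:\nabla V-\eps f\cdot V+R_\theta(\xi,V,\nabla V)\big)\dd\xi
\]
over the set $\mathcal{K}:=\{V\in\eps u_0+\mathbb{V};\ \eta\jump{V}\le g\text{ a.e. on }S\}$.\bqed
\end{prob}

\begin{theorem}\label{th:Q}
If $\theta$ is small and $\eps\le\theta$, Problem~\ref{Q} has a unique solution $U$. It satisfies $\|U\|_{H^1}\le C\eps$ and
\begin{equation}\label{eq:stab}
\|U-V\|_{H^1}\le C\|\mathcal{J}'(V)\|_{\mathbb{V}^*}\quad\text{for all }V\in\mathcal{K}.
\end{equation}
\end{theorem}
\begin{proof}
The set $\mathcal{K}$ is closed and convex, and contains $\eps u_0$. By Korn's inequality and~\eqref{eq:R}, the map $\mathcal{J}'$ is Lipschitz and strongly monotone. Hence there is a unique minimiser $U$, characterised by $\mathcal{J}'(U)(V-U)\ge0$ for all $V\in\mathcal{K}$. It follows that $c\|V-U\|_{H^1}^2\le\mathcal{J}'(V)(V-U)$, which is~\eqref{eq:stab}. The choice $V=\eps u_0$ gives the bound on $U$.
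\end{proof}

\section{Regularity for the Fibrewise Problem}\label{Sec:4}
Near a pair of facing points we shall map both sides onto the upper half-space. Accordingly, we first consider fields $u=(u^1,u^2)$ with values in $\R^3\times\R^3$. We put $\A\nabla u:=(\C^1\nabla u^1,\C^2\nabla u^2)$, where $\C^1,\C^2$ are isotropic tensors as in (W), and $b:=(e_3,e_3)$, where $e_3:=(0,0,1)$.

We say that $u\in H^1(B_r^+(x_0))$ \emph{solves the flat problem with data $(G,H)$} if $b\cdot u\ge0$ on $\{x_3=0\}$ and
\begin{equation}\label{eq:flat}
\int_{B_r^+(x_0)}\big((\A\nabla u+G):\nabla\varphi+H\cdot\varphi\big)\dd x\ge0
\end{equation}
for every $\varphi\in H^1$ that vanishes on the spherical boundary and satisfies $b\cdot(u+\varphi)\ge0$ on $\{x_3=0\}$. We write $\|F\|_{x_0,r}$ for the root mean square of $F$ over $B_r^+(x_0)$, and $\osc(F;x_0,r):=\min_{F_0}\|F-F_0\|_{x_0,r}$, the minimum being taken over constants.

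The first step of the next proof is the reduction to a scalar problem used for one body in~\cite{Sch89,RS22}.
\begin{lemma}\label{lem:model}
Let $h$ solve the flat problem in $B_r^+(x_0)$ with data $(G_0,0)$, where $G_0$ is constant. Then
\[
\osc(\nabla h;x_0,\vartheta r)\le C\vartheta^{1/2}\osc(\nabla h;x_0,r)\quad\text{for }0<\vartheta\le1,
\]
where $C$ depends only on $\A$.
\end{lemma}
\begin{proof}
By interior estimates and scaling, it is enough to take $x_0=0$, $r=1$ and to prove that
\begin{equation}\label{eq:semi}
[\nabla h]_{C^{0,1/2}(B^+_{1/2})}\le C\osc(\nabla h;0,1).
\end{equation}
The map $a\mapsto\A(a\otimes e_3)e_3$ is invertible. After adding a field $x_3a$ to $h$, we may thus assume that $G_0e_3=0$, in which case $G_0$ drops out of~\eqref{eq:flat}. We argue in two steps.

$(i)$ \emph{One has $\|h\|_{C^{1,1/2}(B^+_{3/4})}\le C\|h\|_{H^1(B_1^+)}$.} By~\eqref{eq:flat} there is a non-negative $p\in H^{-1/2}_{\rm loc}$ on the unit disc such that $\int\A\nabla h:\nabla\varphi=\langle p,b\cdot\varphi\rangle$. Testing with $\pm\chi h$, for cut-off functions $\chi$, gives $p\,(b\cdot h)=0$.

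Fix $\chi\ge0$ equal to one on $B_{9/10}$, and let $\tilde h^i$ be the half-space solution with tensor $\C^i$ and pressure $\chi p$. Then $h^i-\tilde h^i$ is a traction-free solution of the Lam\'e system in $B^+_{9/10}$. All its derivatives on $B^+_{7/8}$ are therefore bounded by multiples of $\|h\|_{H^1}$. By~\eqref{eq:bous},
\[
b\cdot h=(k^1+k^2)\big(\mathcal{S}(\chi p)-\psi\big)\quad\text{on }\{x_3=0,\ |x'|<7/8\},\qquad\|\psi\|_{C^3}\le C\|h\|_{H^1}.
\]
So $\mathcal{S}(\chi p)$ solves the scalar thin obstacle problem with obstacle $\psi$. Theorem~\ref{th:scalar} bounds $p$ in $C^{0,1/2}$ on the disc of radius $5/6$. The Schauder estimate for the traction problem gives the claim.

$(ii)$ \emph{Proof of~\eqref{eq:semi}.} In the open disc of radius $2/3$, the sets $\{p>0\}$ and $\{b\cdot h>0\}$ are open and disjoint. If one of them is the whole disc, put $x_*:=0$. Otherwise, by connectedness, choose $x_*$ in the disc with $p(x_*)=b\cdot h(x_*)=0$. Let $l$ be the first-order Taylor polynomial of $h$ at $x_*$, and let $\hat h:=h-l$.

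In the first case, $h$ and $l$ solve the same linear problem in $B^+_{2/3}$: either the traction-free problem, or the one with the bilateral constraint $b\cdot h=0$. Tangential difference quotients bound all derivatives of $\hat h$ on $B^+_{1/2}$. In the second case, $l$ is traction-free, and $b\cdot l=0$ on the plane because $x_*$ is a minimum point of $b\cdot h$. Hence step $(i)$ applies to $\hat h$. In both cases,
\[
\|\hat h\|_{C^{1,1/2}(B^+_{1/2})}+\|\hat h\|_{C^{1,1/2}(B^+_{1/12}(x_*))}\le C\|\hat h\|_{H^1(B_1^+)}.
\]
Put $\omega:=\osc(\nabla h;0,1)$, and let $l'$ be affine with $\|\hat h-l'\|_{H^1(B_1^+)}\le C\omega$. Since $\hat h$ and $\nabla\hat h$ vanish at $x_*$, averaging over $B_\rho^+(x_*)$, $\rho\le1/12$, gives
\[
|l'(x_*)|+|\nabla l'|\le C\rho^{1/2}\|\hat h\|_{H^1}+C\rho^{-3/2}\omega.
\]
Thus $\|\hat h\|_{H^1}\le C\rho^{1/2}\|\hat h\|_{H^1}+C\rho^{-3/2}\omega$. A small fixed $\rho$ yields $\|\hat h\|_{H^1}\le C\omega$, and~\eqref{eq:semi} follows.
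\end{proof}

We now perturb this estimate by Campanato's method~\cite{Gia83}.
\begin{lemma}\label{lem:camp}
Let $0<\alpha<1/2$. There is $\kappa>0$, depending only on $\alpha$ and $\A$, such that for every $C_1>0$ there are $r_0,C>0$ with the following property. Let $K\ge0$ and $r\le r_0$, and let $u$ solve the flat problem in $B_r^+$ with data $G(x,u,\nabla u)$ and $H(x,u,\nabla u)$, where
\begin{equation}\label{eq:struct}
\begin{aligned}
|G(x,a,P)-G(\bar x,\bar a,\bar P)|&\le\kappa|P-\bar P|+C_1|a-\bar a|+C_1|x-\bar x|(K+|a|+|P|),\\
|H(x,a,P)|&\le C_1(K+|a|+|P|).
\end{aligned}
\end{equation}
Then
\[
r^\alpha[\nabla u]_{C^{0,\alpha}(B^+_{r/2})}\le C\big(\osc(\nabla u;0,r)+rK+r\|(u,\nabla u)\|_{0,r}\big).
\]
The same holds for the corresponding equations without constraint, in a ball or in a half-ball with a homogeneous Dirichlet or natural boundary condition.
\end{lemma}
\begin{proof}
Fix $x_0\in\overline{B^+_{r/2}}$. For $\rho\le r/2$, put $\Phi(\rho):=\osc(\nabla u;x_0,\rho)$ and $\Psi(\rho):=K+\|(u,\nabla u)\|_{x_0,\rho}$. Let $G_0$ be the value of $G$ at $x_0$ and at the means of $u$ and $\nabla u$ over $B_\rho^+(x_0)$. Let $h$ solve the flat problem in $B_\rho^+(x_0)$ with data $(G_0,0)$ and with $h=u$ on the spherical boundary.

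We test the two inequalities with $h-u$ and $u-h$, and add. Korn's inequality in the half-space, Poincar\'e's inequality and~\eqref{eq:struct} give
\[
\|\nabla(u-h)\|_{x_0,\rho}\le C_*\kappa\Phi(\rho)+C\rho\Psi(\rho),
\]
where $C_*$ denotes constants depending only on $\A$. By Lemma~\ref{lem:model},
\[
\Phi(\vartheta\rho)\le C_*(\vartheta^{1/2}+\kappa\vartheta^{-3/2})\Phi(\rho)+C\vartheta^{-3/2}\rho\Psi(\rho).
\]
Fix first $\vartheta<1$ and then $\kappa$ so that the coefficient of $\Phi(\rho)$ is at most $\vartheta^\alpha/2$. Comparing $(u,\nabla u)$ with its mean to estimate $\Psi$, we arrive at
\[
\Phi(\vartheta\rho)\le\tfrac12\vartheta^\alpha\Phi(\rho)+C_2\rho\Psi(\rho),\qquad
\Psi(\vartheta\rho)\le\Psi(\rho)+C_3\big(\Phi(\rho)+\rho\Psi(\rho)\big).
\]
Put $\beta:=2C_2/(\vartheta^\alpha-\vartheta)$ and $\Xi(\rho):=\Phi(\rho)+\beta\rho\Psi(\rho)$. If $\beta C_3r_0\le\min\{\vartheta^\alpha/2,C_2\}$, then $\Xi(\vartheta\rho)\le\vartheta^\alpha\Xi(\rho)$. Hence $\Phi(\rho)\le C(\rho/r)^\alpha\Xi(r/2)$, and Campanato's criterion concludes the proof. Without the constraint, Lemma~\ref{lem:model} is replaced by the classical estimate for the Lam\'e system, and the argument is unchanged.
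\end{proof}

\begin{theorem}\label{th:reg}
Let $0<\alpha<1/2$. One can fix $\eta$ and $\theta$ so that, for all small $\eps$ and $r$, the solution of Problem~\ref{Q} satisfies
\begin{equation}\label{eq:global}
\|U\|_{C^1}+r^\alpha[\nabla U]_{C^{0,\alpha}}\le C\Big(r+r^{-3/2}\sup_{\xi\in M}\|U\|_{H^1(B_r(\xi))}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\|U\|_{C^1}\le C\eps^{2/5},\qquad\|U\|_{C^{1,\alpha}}\le C\eps^{1/5},\qquad\jump{U}\le g\quad\text{on }S,
\end{equation}
and $R_\theta=R$ near the values taken by $(U,\nabla U)$.
\end{theorem}
\begin{proof}
We argue in three steps.

$(i)$ \emph{Estimate near a point $\xi_0\in S$ with $t:=\eta(\xi_0)>0$.} Let $\gamma$ parametrise $\Gamma_1$ near $\xi_0$ as a graph over its tangent plane. Let $\Upsilon^1(x)$ and $\Upsilon^2(x)$ be the points of $M$ at depth $x_3$ on the inner normals at $\gamma(x')$ and $\tau\gamma(x')$. These two charts have disjoint images and uniformly bounded derivatives. By Lemma~\ref{lem:fibres}$(b)$, if $\eta$ is supported close to $T$, then $D\Upsilon^i(0)$ is as close as we wish to an orthogonal matrix $O^i$ sending $e_3$ to the inner normal.

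Put $\tilde u^i:=(O^i)^TU\circ\Upsilon^i$. If $r\le r_1t$, with $r_1$ small and fixed, then $\eta\circ\gamma\ge t/2$ for $|x'|<r$. On this disc the constraint reads
\[
\tilde b(x')\cdot\tilde u+\tilde g(x')\ge0,\qquad\tilde g:=(g/\eta)\circ\gamma,\qquad\|\tilde g\|_{C^2}\le Ct^{-3},
\]
where $\tilde b:=-((O^1)^Tm\circ\gamma,(O^2)^Tm\circ\tau\circ\gamma)$ is smooth and close to $b$. In terms of
\[
u:=\tilde u+\tfrac12\big((\tilde b-b)\cdot\tilde u+\tilde g\big)b,
\]
the constraint is $b\cdot u\ge0$.

Isotropic tensors are invariant under $O(3)$. Hence the variational inequality for $U$ becomes a flat problem for $u$ in $B_r^+$. The Lipschitz constant of its datum $G$ with respect to $P$ is bounded by a multiple of
\[
\theta+\sup|\tilde b-b|+\max_i\sup|D\Upsilon^i-O^i|.
\]
We fix $\eta$, then $r_1$ and $\theta$, so that it is at most $\kappa$. By~\eqref{eq:R}, conditions~\eqref{eq:struct} then hold with $K=Ct^{-3}$ and with $C_1$ independent of $t$, $\xi_0$ and $\eps$.

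We apply Lemma~\ref{lem:camp} and return to $U$. The function $\tilde g$ contributes at most $Crt^{-3}$ to either side of the estimate. If $\mathcal{B}$ is the union of the two images of $B_r^+$, we find that, on the images of $B^+_{r/2}$,
\begin{equation}\label{eq:local}
\begin{aligned}
|U|+|\nabla U|+r^\alpha[\nabla U]_{C^{0,\alpha}}&\le C\big(r^{-3/2}\|U\|_{H^1(\mathcal{B})}+rt^{-3}\big),\\
|U|&\le C\big(r^{-1/2}\|U\|_{H^1(M)}+r^2t^{-3}\big).
\end{aligned}
\end{equation}
For the second line, we bounded the means of $U$ by $Cr^{-1/2}\|U\|_{L^6}$ and used the first line for the gradient.

$(ii)$ \emph{The constraint is inactive away from $T$.} Choose $r=t\eps^{2/5}$ in the second line of~\eqref{eq:local}. Since $\|U\|_{H^1}\le C\eps$, we get
\[
\eta\,|\jump{U}|\le C\eps^{4/5}\quad\text{on }S.
\]
Let $S_1$ be a compact neighbourhood of $T$ in the interior of $\{\eta=1\}$. By Lemma~\ref{lem:fibres}$(b)$, for small $\eps$ the constraint holds with a uniform margin outside $S_1$. Therefore $\mathcal{J}'(U)\varphi=0$ for all smooth $\varphi\in\mathbb{V}$ that vanish near $S_1$.

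$(iii)$ \emph{Conclusion.} Near points with $\eta=1$ we use~\eqref{eq:local} with $t=1$. Near the other boundary points, and in the interior, step $(ii)$ allows us to use the unconstrained version of Lemma~\ref{lem:camp}; near $\Gamma_0$ we apply it to $U-\eps u_0$. A covering gives~\eqref{eq:global}. The choice $r=\eps^{2/5}$ gives the two bounds in~\eqref{eq:small}, and $R_\theta=R$ near the values of $(U,\nabla U)$ once $C\eps^{2/5}<\theta$. Finally, $\jump{U}\le g$ holds by definition where $\eta=1$, and elsewhere because $g$ is bounded away from zero.
\end{proof}

\section{The Contact Pressure and Global Minimality}\label{Sec:5}
From now on $\eps$ is small, $U$ is the field of Theorem~\ref{th:reg}, and $y:=Y_U\circ X_U^{-1}$. By Lemma~\ref{lem:exact}, we have $y\in\mathcal{A}_\eps$. The \emph{coincidence set} $\Lambda_\eps\subset\R^3$, consisting of the points with more than one preimage under $y$, is
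\[
\Lambda_\eps=Y_U(\Sigma),\qquad\Sigma:=\{\xi\in S;\ \jump{U}(\xi)=g(\xi)\}.
\]
The set $\Sigma$ is compact and $\tau$-invariant. We denote by $\bar L$, $\bar L_a$ and $\bar L_P$ the values of $L$, $\partial_aL$ and $\partial_PL$ at $(\xi,U(\xi),\nabla U(\xi))$. These functions belong to $C^{0,\alpha}(M)$ and are bounded by $C\eps^{2/5}$.

\begin{lemma}\label{lem:phi}
There is $q\in C^{0,\alpha}(\Gamma_1)$, non-negative and vanishing outside $\Sigma$, such that the measure $q\dd\Gamma$ is $\tau$-invariant and
\begin{equation}\label{eq:EL}
\Div\bar L_P=\bar L_a\quad\text{in }M,\qquad\bar L_Pn=-qm\quad\text{on }\Gamma_1.
\end{equation}
There is also $\phi\in C^{0,\alpha}(\R^3)$, vanishing outside $y(M)$, such that $0\le\phi\le C\eps^{2/5}$ and
\begin{equation}\label{eq:phi}
\phi(\Theta(\xi,s))\,j(\xi,s)=q(\xi)\quad\text{for all }\xi\in\Gamma_1\text{ and }|s|\le s_0/4.
\end{equation}
\end{lemma}
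\begin{proof}
Interior variations give the first equation in~\eqref{eq:EL}. A continuous field with continuous divergence can be approximated uniformly, together with its divergence, by smooth fields: one localises, translates inwards and mollifies. Hence Green's formula applies, and
\[
\int_{\Gamma_1}\bar L_Pn\cdot\varphi\dd\Gamma\ge0\quad\text{for all smooth }\varphi\text{ with }U+\varphi\in\mathcal{K}.
\]
Fields with $m\cdot\varphi=0$ show that $\bar L_Pn=-qm$ for some function $q$. Fields with $m\cdot\varphi\le0$ give $q\ge0$. Small fields supported away from $\Sigma$ give $q=0$ there. Fields for which $m\cdot\varphi$ is odd under $\tau$ give the invariance of $q\dd\Gamma$.

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-s_0/2,s_0/2]$ and supported in $(-3s_0/4,3s_0/4)$. Define
\[
\phi(\Theta(\xi,s)):=\frac{q(\xi)}{j(\xi,s)}\,\chi\Big(s-\frac{g(\xi)}2\Big)\quad\text{for }\xi\in S,\ |s|<s_0,
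\]
and $\phi:=0$ elsewhere. If $J_\tau$ is the area Jacobian of $\tau$, then $q(\tau\xi)J_\tau(\xi)=q(\xi)$ and $j(\tau\xi,g(\xi)-s)J_\tau(\xi)=j(\xi,s)$. So $\phi$ is well defined, by Lemma~\ref{lem:fibres}$(d)$. On $\Sigma$ the function $g=\jump{U}$ is small. Hence $\phi$ has compact support in the open set $\Theta(S\times(-s_0,s_0))$, is H\"older continuous, and satisfies~\eqref{eq:phi} for $\xi\in S$. For $\xi\notin S$ both sides of~\eqref{eq:phi} vanish, again by Lemma~\ref{lem:fibres}$(d)$.

Finally, for $\xi\in\Sigma$, property~\eqref{eq:side} at $\xi$ and at $\tau\xi$ shows that the two sides cover the part of the fibre on which $\phi\ne0$. Thus $\phi$ vanishes outside $y(M)$.
\end{proof}

For $z\in\mathcal{D}_\eps$, define
\[
\mathcal{L}(z):=E_\eps(z)+\int_M\phi(z)\det\nabla z\dd x\in(-\infty,\infty].
\]
Since $\phi$ vanishes outside $y(M)$, we have
\begin{equation}\label{eq:slack}
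\mathcal{L}(y)=E_\eps(y)+\int_{\R^3}\phi\dd y.
\end{equation}

We first compare $y$ with a Lipschitz map $z=\iota+w$, where $w$ is uniformly small and $w=\eps u_0$ on $\Gamma_0$. Using~\eqref{eq:inverse}, define
\[
\zeta(x):=\hat\xi(x,w(x)),\qquad V(x):=\hat a(x,w(x)),\qquad v:=V-U\circ\zeta\in\mathbb{V}.
\]
The field $v$ measures the distance between the graphs of $z$ and $y$ in the new coordinates. If $v=0$, then $x=X_U(\zeta(x))$ and $z(x)=Y_U(\zeta(x))$, so $z=y$.

The map $\zeta$ need not be invertible, so we cannot use it as a change of variables. Instead, as in the Weierstrass theory of strong minima, we subtract from the energy density a null Lagrangian. With $\adj A:=(\Cof A)^T$, it is
\[
N:=\big(\bar L(\zeta)+\bar L_a(\zeta)\cdot v\big)\det\nabla\zeta+\bar L_P(\zeta):(\nabla v\adj\nabla\zeta).
\]

\begin{lemma}\label{lem:null}
For every such $z$, one has $\displaystyle\int_M\big(N+\phi(z)\det\nabla z\big)\dd x=\mathcal{L}(y)$.
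\end{lemma}
\begin{proof}
The left-hand side is continuous in $w$ for the $W^{1,4}$ norm, so we may assume that $w$ is smooth. The maps $\hat\xi(\cdot,tw)$ join the identity to $\zeta$ and preserve $\partial M$. By~\eqref{eq:degree},
\begin{equation}\label{eq:n1}
\int_M\bar L(\zeta)\det\nabla\zeta\dd x=E_\eps(y).
\end{equation}
On $\Gamma_1$ we have $(\Cof\nabla\zeta)n=J\,n(\zeta)$, where $J$ is the signed area Jacobian of $\zeta|_{\Gamma_1}$. For smooth fields $\sigma$, Piola's identity reads $\Div((\adj\nabla\zeta)\sigma(\zeta))=(\Div\sigma)(\zeta)\det\nabla\zeta$. We apply it to smooth approximations of the rows of $\bar L_P$ and integrate by parts. By~\eqref{eq:EL},
\begin{equation}\label{eq:n2}
\int_M\big(\bar L_a(\zeta)\cdot v\det\nabla\zeta+\bar L_P(\zeta):(\nabla v\adj\nabla\zeta)\big)\dd x=-\int_{\Gamma_1}q(\zeta)\,(m(\zeta)\cdot v)\,J\dd\Gamma.
\end{equation}

Now let $z_t:=Y(\zeta,U(\zeta)+tv)$, so that $z_1=z$ and $z_0=Y_U\circ\zeta$. By~\eqref{eq:degree}, the integrals of $\phi(z_0)\det\nabla z_0$ and of $\phi(y)\det\nabla y$ are equal. On $\Gamma_0$ we have $\partial_tz_t=0$. On $\Gamma_1$ we have $z_t=\Theta(\zeta,s_t)$, where $s_t:=m(\zeta)\cdot(U(\zeta)+tv)$ is small. Therefore
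\[
\partial_tz_t\cdot(\Cof\nabla z_t)n=(m(\zeta)\cdot v)\,j(\zeta,s_t)\,J\quad\text{on }\Gamma_1.
\]
Formulae~\eqref{eq:homot} and~\eqref{eq:phi} give
\begin{equation}\label{eq:n3}
\int_M\phi(z)\det\nabla z\dd x=\int_M\phi(y)\det\nabla y\dd x+\int_{\Gamma_1}q(\zeta)\,(m(\zeta)\cdot v)\,J\dd\Gamma.
\end{equation}
The sum of~\eqref{eq:n1}--\eqref{eq:n3} is the assertion.
\end{proof}

A truncated deformation may have infinite energy, so we work with a minorant of $W$. Fix $0<t_0<1$ such that $W$ is smooth and at most one on $\{|F-I|\le t_0\}$. For $0<\delta\le c_0/2$, put
\[
W_\delta(F):=\begin{cases}W(F)&\text{if }|F-I|\le t_0,\\ \delta\dist^2(F,SO(3))&\text{otherwise},\end{cases}
\]
and let $\mathcal{L}_\delta$ be $\mathcal{L}$ with $W$ replaced by $W_\delta$. It is finite on all Lipschitz maps.

\begin{lemma}\label{lem:lip}
Given $0<\delta\le c_0/2$ and $\ell\ge1$, there are $\varrho,c>0$ with the following property. If $\eps+\|U\|_{C^1}\le\varrho$, and if $z=\iota+w$ satisfies $|w|\le\varrho$, $|\nabla w|\le\ell$ and $w=\eps u_0$ on $\Gamma_0$, then
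\[
\mathcal{L}_\delta(z)\ge\mathcal{L}(y)+c\|v\|_{H^1}^2.
\]
\end{lemma}
\begin{proof}
In this proof the constants may depend on $\ell$. By Lemma~\ref{lem:null}, the difference $\mathcal{L}_\delta(z)-\mathcal{L}(y)$ is the integral of
\[
\mathcal{W}:=W_\delta(\nabla z)-\eps f\cdot w-N.
\]
Differentiating~\eqref{eq:inverse}, we obtain
\begin{equation}\label{eq:vw}
|v|+|\nabla v-\nabla w|\le C\varrho,\qquad|\nabla\zeta-I|\le C(\varrho+|\nabla w|).
\end{equation}
Let $\varrho\ll t\ll t_0$. We distinguish two kinds of points.

$(i)$ \emph{Points where $|\nabla w|\le t$.} Here $A:=\nabla\zeta=I+O(t)$ is invertible. Differentiating $x=X(\zeta,V)$ and $z=Y(\zeta,V)$ gives $I=\mathcal{X}A$ and $\nabla z=\mathcal{Y}A$, with $\mathcal{X}$ and $\mathcal{Y}$ evaluated at $(\zeta,V,\nabla VA^{-1})$. Hence
\[
W(\nabla z)-\eps f\cdot w=L\big(\zeta,U(\zeta)+v,\nabla U(\zeta)+\nabla vA^{-1}\big)\det A.
\]
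Thus $\mathcal{W}/\det A$ is the remainder of the first-order Taylor expansion of $L(\zeta,\cdot)$ with increment $(v,\nabla vA^{-1})$. All the arguments are $O(t)$. By~\eqref{eq:L} and (W),
\[
\mathcal{W}\ge\tfrac12\C\nabla v:\nabla v-Ct(|v|^2+|\nabla v|^2)\ge c_0\dist^2(I+\nabla v,SO(3))-Ct(|v|^2+|\nabla v|^2).
\]

$(ii)$ \emph{Points where $|\nabla w|>t$.} Here $|N|+|\eps f\cdot w|\le C\varrho$, and $|\nabla v|\ge t/2$ by~\eqref{eq:vw}. Hence
\[
\mathcal{W}\ge\delta\dist^2(I+\nabla v,SO(3))-C\varrho\ge\delta\dist^2(I+\nabla v,SO(3))-C\varrho t^{-2}|\nabla v|^2.
\]

By Theorem~\ref{th:rigid}, we obtain $\int_M\mathcal{W}\dd x\ge(c\delta-Ct-C\varrho t^{-2})\|v\|_{H^1}^2$. It remains to choose $t$ and then $\varrho$.
\end{proof}

We can now prove the first main result.
\begin{theorem}\label{th:main}
Assume \textup{(G)} and \textup{(W)}, let $f$ and $u_0$ be smooth, and let $0<\alpha<1/2$. There are $\eps_0,C>0$ such that the following statements hold for $0<\eps\le\eps_0$.
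\begin{itemize}
\item[$(a)$] Problem~\ref{P} has one and only one solution $y_\eps$. It is injective on the interior of $M$, and
\[
\|y_\eps-\iota\|_{C^{1,\alpha}(M)}\le C\eps^{1/5},\qquad\det\nabla y_\eps\ge1/2.
\]
\item[$(b)$] There is a non-negative $\phi_\eps\in C^{0,\alpha}(\R^3)$, vanishing outside $y_\eps(M)$, such that $y_\eps$ is the only minimiser of
\[
E_\eps(z)+\int_M\phi_\eps(z)\det\nabla z\dd x
\]
over the set $\mathcal{D}_\eps$, on which injectivity is not imposed.
\item[$(c)$] The function $\phi_\eps$ vanishes on $y_\eps(\Gamma_1)\setminus\Lambda_\eps$, where $\Lambda_\eps$ is the coincidence set of $y_\eps$, and for all $\varphi\in\mathbb{V}$
\begin{equation}\label{eq:equil}
\int_M\big(DW(\nabla y_\eps):\nabla\varphi-\eps f\cdot\varphi\big)\dd x=-\int_{\Gamma_1}\phi_\eps(y_\eps)\,\varphi\cdot(\Cof\nabla y_\eps)n\dd\Gamma.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
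We take $y_\eps:=y$ and $\phi_\eps:=\phi$, and argue in three steps.

$(i)$ \emph{Proof of $(b)$.} Let $z=\iota+w\in\mathcal{D}_\eps$ satisfy $\mathcal{L}(z)\le\mathcal{L}(y)$. We must show that $z=y$. Since $E_\eps(z)\le\mathcal{L}(y)\le C\eps^{2/5}$, Theorem~\ref{th:rigid} applied to $w-\eps u_0$ gives $\|w\|_{H^1}\le C\eps^{1/5}$.

Let $\ell\ge8$ and $\mathcal{T}:=\int_{\{|\nabla w|>\ell\}}|\nabla w|^2\dd x$. We apply Lemma~\ref{lem:trunc} to $w-\eps u_0$ at the level $2\ell$. This gives $\tilde z=\iota+\tilde w$, with $\tilde w=\eps u_0$ on $\Gamma_0$, such that
\[
|\nabla\tilde w|\le C\ell,\qquad|\mathcal{N}|\le C\ell^{-2}\mathcal{T},\qquad\text{where }\mathcal{N}:=\{w\ne\tilde w\}.
\]
We have $W\ge W_\delta$ everywhere. Where $|\nabla w|>\ell$ we have $\dist(\nabla z,SO(3))\ge|\nabla w|/2$, so that $(W-W_\delta)(\nabla z)\ge c_0|\nabla w|^2/8$. On $\mathcal{N}$ we have $W_\delta(\nabla\tilde z)\le1+C\delta\ell^2$, and a.e.\ outside $\mathcal{N}$ the gradients of $z$ and $\tilde z$ agree. Consequently,
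\[
\int_MW(\nabla z)\dd x\ge\int_MW_\delta(\nabla\tilde z)\dd x+\Big(\frac{c_0}8-C\ell^{-2}-C\delta\Big)\mathcal{T}.
\]
Fix $\ell$ and $\delta$, independently of $\eps$ and $z$, so that the bracket is at least $c_0/16$.

By Poincar\'e's inequality, $\|w-\tilde w\|_{L^1}\le C\int_{\mathcal{N}}(|\nabla w|+\ell)\dd x\le C\mathcal{T}$. Since $\phi(z)\det\nabla z\ge0$, we also have
\[
\int_M\phi(\tilde z)\det\nabla\tilde z\dd x\le\int_M\phi(z)\det\nabla z\dd x+C\|\phi\|_{L^\infty}\mathcal{T}.
\]
For small $\eps$, these three estimates give $\mathcal{L}(z)\ge\mathcal{L}_\delta(\tilde z)+c_0\mathcal{T}/32$.

The field $\tilde w$ has a fixed Lipschitz bound, and $\|\tilde w\|_{L^1}\le C\eps^{1/5}$. Hence $\|\tilde w\|_{L^\infty}\to0$ as $\eps\to0$, uniformly with respect to $z$. Lemma~\ref{lem:lip} therefore applies to $\tilde z$. If $v$ is the field associated with $\tilde z$, then
\[
\mathcal{L}(y)\ge\mathcal{L}(z)\ge\mathcal{L}(y)+c\|v\|_{H^1}^2+c_0\mathcal{T}/32.
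\]
So $\mathcal{T}=0$ and $v=0$, that is, $z=\tilde z=y$.

$(ii)$ \emph{Proof of $(a)$.} Let $z\in\mathcal{A}_\eps$ be different from $y$. By~\eqref{eq:CN}, step $(i)$ and~\eqref{eq:slack},
\[
E_\eps(z)+\int_{\R^3}\phi\dd y\ge\mathcal{L}(z)>\mathcal{L}(y)=E_\eps(y)+\int_{\R^3}\phi\dd y.
\]
Thus $y$ is the only solution of Problem~\ref{P}. The remaining assertions follow from Lemma~\ref{lem:exact}, \eqref{eq:XY} and~\eqref{eq:small}.

$(iii)$ \emph{Proof of $(c)$.} By~\eqref{eq:XY} and~\eqref{eq:phi}, we have $\phi(Y_U(\xi))=0$ for $\xi\in\Gamma_1\setminus\Sigma$. For smooth $\varphi\in\mathbb{V}$ and small $|t|$, the map $y+t\varphi$ belongs to $\mathcal{D}_\eps$. Differentiating $\mathcal{L}(y+t\varphi)$ at $t=0$ with the help of~\eqref{eq:homot}, we obtain~\eqref{eq:equil}. The general case follows by density.
\end{proof}

\begin{remark}[Mechanical meaning]
Equation~\eqref{eq:equil} says that the Cauchy traction on $y_\eps(\Gamma_1)$ is $-\phi_\eps\nu$, where $\nu$ is the deformed outer normal. The traction is thus normal and compressive, it vanishes outside the coincidence set, and it takes opposite values on the two sides of that set. These are the conditions of frictionless contact. The functional in $(b)$ is a sum over the components of $M$, so each body solves an independent problem once $\phi_\eps$ is known. This is dual to the decoupling of~\cite{LP26}, where the interface is prescribed and the pressure is not.\bqed
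\end{remark}

\section{Linearisation and the Coincidence Set}\label{Sec:6}
The linear counterpart of Problem~\ref{P} has the same fibres and the same gap. Its constraint acts on the boundary, as in~\cite{KO88}, and not throughout the bodies, as in~\cite{LP26}.

\begin{prob}{$\mathcal{P}^{\rm lin}_\eps(M)$}\label{Plin}
Find the minimiser $u_\eps$ of $\int_M(\frac12\C\nabla v:\nabla v-\eps f\cdot v)\dd x$ among all $v\in\eps u_0+\mathbb{V}$ with $\jump{v}\le g$ a.e.\ on $S$.\bqed
\end{prob}

\begin{theorem}\label{th:lin}
Under the assumptions of Theorem~\ref{th:main}, one has $\|y_\eps-\iota-u_\eps\|_{H^1}=o(\eps)$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:reg} also applies with $R=0$. It shows that the minimiser of the quadratic energy over $\mathcal{K}$ satisfies the stronger constraint of Problem~\ref{Plin}, and hence equals $u_\eps$. Testing the inequalities for $U$ and $u_\eps$ against each other, and using~\eqref{eq:R} and~\eqref{eq:small}, we get
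\[
\|U-u_\eps\|_{H^1}\le C\|D_ZR(\cdot,U,\nabla U)\|_{L^2}\le C\eps^{7/5}.
\]
The fields $u_\eps/\eps$ minimise a fixed coercive quadratic functional over closed convex sets that increase as $\eps\downarrow0$. They therefore converge in $H^1$ to some $u_*$. By~\eqref{eq:XY} and~\eqref{eq:small}, it follows that $\eps^{-1}(y_\eps-\iota)\circ X_U\to u_*$ in $H^1$. Since $X_U$ tends to the identity in $C^1$, also $\eps^{-1}(y_\eps-\iota)\to u_*$ in $H^1$.
\end{proof}

Let $\bar u\in u_0+\mathbb{V}$ be the smooth solution of the linear problem without contact, that is, $\int_M\C\nabla\bar u:\nabla\varphi=\int_Mf\cdot\varphi$ for all $\varphi\in\mathbb{V}$. We consider the following situation.
\begin{itemize}
\item[(H)] $T=\{\xi_+,\xi_-\}$ and $\iota(\xi_\pm)=0$. A neighbourhood of $\xi_\pm$ is mapped by $\iota$ onto a neighbourhood of $0$ in $\{\pm(x_3-\gamma_\pm(x'))\ge0\}$, where $\gamma_\pm$ and $\nabla\gamma_\pm$ vanish at $0$. The matrix $\mathsf{H}:=D^2(\gamma_+-\gamma_-)(0)$ is positive definite, and $d:=\bar u_3(\xi_-)-\bar u_3(\xi_+)>0$.
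\end{itemize}
Let $k_\pm$ be the constants in~\eqref{eq:bous} for the two sides. Hertz's solution (\S9 of~\cite{LL86}, Chapters~3 and~4 of~\cite{Joh85}) provides $a_1,a_2,p_0>0$ such that, in the principal axes of $\mathsf{H}$, the functions
\[
p_H:=p_0\Big(1-\frac{x_1^2}{a_1^2}-\frac{x_2^2}{a_2^2}\Big)_+^{1/2},\qquad
w_H:=\tfrac12x'\cdot\mathsf{H}x'-d+(k_++k_-)\mathcal{S}p_H
\]
satisfy $w_H=0$ on the filled ellipse $\mathcal{E}:=\operatorname{supp}p_H$. Moreover $w_H>0$ outside $\mathcal{E}$, as one sees by removing the positive part from the classical formula
\[
\mathcal{S}p_H(x',0)=\frac{p_0a_1a_2}4\int_0^\infty\Big(1-\frac{x_1^2}{a_1^2+t}-\frac{x_2^2}{a_2^2+t}\Big)_+\frac{\mathrm{d}t}{\sqrt{t(a_1^2+t)(a_2^2+t)}}.
\]

\begin{theorem}\label{th:hertz}
Assume the hypotheses of Theorem~\ref{th:main} and \textup{(H)}. Let $\Lambda_\eps'$ be the projection of the coincidence set $\Lambda_\eps$ onto the plane $\{x_3=0\}$. For each $0<\sigma<1$ and all sufficiently small $\eps$,
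\[
(1-\sigma)\sqrt\eps\,\mathcal{E}\subset\Lambda_\eps'\subset(1+\sigma)\sqrt\eps\,\mathcal{E}.
\]
Moreover, $\sup_{x\in\Lambda_\eps}|\eps^{-1/2}\phi_\eps(x)-p_H(\eps^{-1/2}x')|\to0$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Put $r:=\sqrt\eps$ and $D:=U-\eps\bar u$. We argue in three steps.

$(i)$ \emph{Estimates at the scale $r$.} On $S$ we have $g\ge c\dist^2(\cdot,T)$. Hence $\eps\jump{\bar u}\le g$ outside the balls $B_{Cr}(\xi_\pm)$. Let $\chi_\pm\ge0$ be cut-offs equal to one on these balls, supported in the doubled balls, with $|\nabla\chi_\pm|\le C/r$. For a large constant $C'$, the field $V:=\eps\bar u+C'\eps(\chi_+-\chi_-)e_3$ belongs to $\mathcal{K}$, and
\[
\|V-\eps\bar u\|_{H^1}\le C\eps^{5/4},\qquad\|V\|_{C^1}\le Cr,\qquad\|V\|_{H^1}\le C\eps.
\]
By~\eqref{eq:R}, we have $\|\mathcal{J}'(V)\|_{\mathbb{V}^*}\le C\eps^{5/4}$. So~\eqref{eq:stab} gives $\|D\|_{H^1}\le C\eps^{5/4}$. Inserting this bound in~\eqref{eq:global}, we get
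\[
\|\nabla U\|_{L^\infty}+r^\alpha[\nabla U]_{C^{0,\alpha}}\le Cr.
\]
The means of $D$ over balls of radius $r$ are at most $Cr^{-1/2}\|D\|_{L^6}\le C\eps$. Therefore $|U|\le C\eps$, and $\Sigma$ lies within distance $Cr$ of $T$.

$(ii)$ \emph{Identification of the limit.} Near $\xi_\pm$ we use the coordinates $x\mapsto(x',x_3+\gamma_\pm(x'))$, $\pm x_3\ge0$, and define
\[
\hat D^\pm(x):=\eps^{-1}D(rx),\qquad\hat q^\pm(x'):=r^{-1}q(rx').
\]
By step $(i)$, the fields $\hat D^\pm$ are bounded in $C^{1,\alpha}$ and in $L^6$, and their gradients are bounded in $L^2$. The functions $\hat q^\pm$ are bounded in $C^{0,\alpha}$ and supported in a fixed disc. Along a subsequence, $\hat D^\pm\to D_0^\pm$ locally in $C^1$, and $\hat q^\pm$ converge uniformly. The rescaled map $\tau$ tends to the identity, so the invariance of $q\dd\Gamma$ shows that $\hat q^+$ and $\hat q^-$ have the same limit $p\ge0$.

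By~\eqref{eq:L}, \eqref{eq:EL} and the equation for $\bar u$,
\[
\int_M\big(\C\nabla D:\nabla\varphi+D_ZR\cdot(\varphi,\nabla\varphi)\big)\dd\xi=-\int_{\Gamma_1}q\,m\cdot\varphi\dd\Gamma\quad\text{for all }\varphi\in\mathbb{V}.
\]
Here $|D_ZR|\le Cr^2$, whereas $\nabla D$ and $q$ are divided by $r$ in the rescaling. In the limit, $D_0^\pm$ is therefore the half-space solution with pressure $p$. By~\eqref{eq:bous}, its third component on the plane is $\pm k_\pm\mathcal{S}p$. Since $g=\frac12x'\cdot\mathsf{H}x'+O(|x'|^3)$, the rescaled gaps $\eps^{-1}(g-\jump{U})(rx')$ converge locally uniformly to
\[
w_0:=\tfrac12x'\cdot\mathsf{H}x'-d+(k_++k_-)\mathcal{S}p,
\]
and $w_0\ge0$, $pw_0=0$. It follows that
\[
(k_++k_-)\int_{\R^2}(p-p_H)\,\mathcal{S}(p-p_H)\dd x'=\int_{\R^2}(p-p_H)(w_0-w_H)\dd x'\le0.
\]
The operator $\mathcal{S}$ is positive definite, so $p=p_H$ and $w_0=w_H$. In particular, the whole family converges.

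$(iii)$ \emph{Conclusion.} The function $p_H$ has a positive minimum on $(1-\sigma/2)\mathcal{E}$. The function $w_H$ has a positive infimum on each bounded subset of the complement of $(1+\sigma/2)\mathcal{E}$. By step $(ii)$, for small $\eps$ the rescaled part of $\Sigma$ near $\xi_+$ lies between these two ellipses. The map $Y_U$ differs from $\iota$ by $O(\eps)=o(r)$. This gives the outer inclusion directly, and the inner one by a degree argument. Finally, $\phi_\eps(Y_U(\xi))=q(\xi)/j(\xi,m\cdot U(\xi))$ for $\xi\in\Sigma$, and the denominator tends to one uniformly. This proves the convergence of the pressure.
\end{proof}

\section*{Conclusions and Commentary}
For small loads and under (G) and (W), energy minimisation with the exact injectivity constraint selects a single $C^{1,\alpha}$ solution of the frictionless contact problem. The three questions of the Introduction have the following answers. The fibrewise constraint is exact in suitable coordinates. The bodies decouple through a pressure field on the ambient space. In Hertz's geometry, the linear theory locates the coincidence set to leading order.

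Several restrictions remain. Isotropy of the linearisation is needed for Lemma~\ref{lem:model}, and clamping along entire boundary components avoids the singularities of mixed boundary conditions. The threshold $\eps_0$ depends on $\alpha$, and we do not reach the exponent $1/2$, which is that of the limit pressure $p_H$. We prove nothing about the smoothness of the boundary of $\Lambda_\eps$, nor about large loads.

\end{document}
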